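\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\soc}{soc}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\bt}{bot}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\gb}{\genfrac{[}{]}{0pt}{}}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
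\numberwithin{equation}{section}

\begin{document}

\title[Random Modules and the Two-Generator Property]{Random Modules over Finite Commutative Rings and the Two-Generator Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\R$ be a finite commutative local ring with residue field $\F_q$. We study a uniformly random submodule $\cC$ of $\R^n$ with $|\R|^k$ elements, where $k/n\to\rho\in(0,1)$. Over a chain ring, the probability that $\cC$ is free is known to have a positive limit. We show that the other rings fall into two classes. If $\R$ is Frobenius and each of its ideals is generated by two elements, the probability is asymptotic to an explicit constant times $n^{-\delta}$, for a positive integer $\delta$ attached to $\R$. Otherwise it is $q^{-\Theta(n^2)}$. In the first class the dimension of the socle of $\cC$ obeys a Beta limit law, and the relative Hamming distance of $\cC$ converges in distribution to a positive, non-constant random variable. For Frobenius rings in the second class and every large $n$, there is a positive proportion of values of $k$ at which almost all codes have minimum distance $1$. Hence random codes over a finite commutative local Frobenius ring are asymptotically good at every rate if and only if every ideal is generated by two elements.
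\end{abstract}

\maketitle

\section{Introduction}

Over a finite field, a uniformly random linear code is essentially the same object as the row space of a random matrix, and its minimum distance is given by the Gilbert--Varshamov bound \cite{BF,Pierce}. Over a finite ring the two models separate. A random $k\times n$ matrix with $n-k$ large almost always generates a free module, but there are many other submodules of the same size. The density of free modules measures how much of the space of codes is reached by random matrices.

Byrne, Horlemann, Khathuria and Weger \cite{BHKW} computed this density for finite chain rings. It is positive, and its reciprocal is a series of Andrews--Gordon type, which Dousse and Osburn \cite{DO} expressed through theta functions. Further density results over chain rings are given in \cite{HWW}. The counting in these works rests on the classification of modules by partitions. Ring-linear coding theory, however, is set over Frobenius rings \cite{Wood}, and many of its standard rings are not chain rings. Examples are $\F_2[u,v]/(u^2,v^2)$ \cite{YK} and the rings $(\Z/4\Z)[X]/(X^{2^b}-1)$, whose codes are quasi-cyclic quaternary codes. Most finite rings have wild representation type, so their codes cannot be counted by listing modules.

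In this paper we treat all finite commutative rings. Let $\R$ be local with residue field $\F_q$, and consider the submodules of $\R^n$ of size $|\R|^k$, with $k/n\to\rho\in(0,1)$. The deciding property turns out to be whether every ideal of $\R$ is generated by two elements. If $\R$ is a Frobenius ring with this property, and not a chain ring, we obtain an asymptotic formula for the number of submodules. The proportion of free ones is asymptotic to
\[
\frac{1}{\kappa_\R\min(k,n-k)^{\delta}},
\]
where $\delta\ge1$ is an invariant of the ring and $\kappa_\R$ is an explicit $q$-series extending the one in \cite{BHKW}. Every positive integer occurs as $\delta$. If $\R$ is not Frobenius, or has an ideal that needs three generators, the proportion is $q^{-\Theta(n^2)}$. The order of magnitude for non-local rings follows.

Over a local Frobenius ring, the same property decides whether a typical code is good. If it holds, the relative Hamming distance of a random code has a positive limit in distribution. We determine this limit, which is not a constant when $\delta\ge1$. If it fails, then for every large $n$ there are linearly many $k$, with rate bounded away from $0$ and $1$, for which all but an exponentially small fraction of the codes have minimum distance $1$. We do not determine exactly which pairs $(n,k)$ behave in this way.

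Two lines of earlier work are close to ours. Levy \cite{Levy} showed that, in characteristic $2$, the variety of modules of dimension $2j$ over the algebra with relations $u^2=v^2=uv-vu=0$ has $\lfloor j/2\rfloor+1$ components, all of the same dimension. This is a geometric counterpart of the exponent $\delta=1$ for that ring. Huang and Jiang \cite{HJ} and Huang \cite{Huang} counted sublattices of $O^n$ for quadratic orders $O$, by passing to the normalization and working modulo the conductor. We borrow this idea. Our lattices must in addition contain $gO^n$ for a fixed element $g$, and we handle this by attaching to each of them a lattice over the normalization that is adapted to both $O^n$ and $gO^n$. For the remaining rings we weight modules by their automorphism groups, as in \cite{CL}. In one case we use matrix factorizations \cite{EisMF} with disjoint supports, an idea from the theory of support varieties \cite{AB}.

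Section \ref{sec:prelim} collects the counting formulas and the ring theory that we need. The density results are proved in Section \ref{sec:dens} and applied to the minimum distance in Section \ref{sec:codes}. Section \ref{sec:concl} lists two open problems.

\section{Preliminaries}\label{sec:prelim}

All rings are commutative. Except in Corollary \ref{cor:product}, $\R$ is a finite local ring with maximal ideal $\fm$, residue field $\F_q$ and $|\R|=q^s$. Constants may depend on $\R$ and on the limiting rate $\rho$.

\subsection{Modules over Finite Local Rings}

We write $\ell(M)$ for the length of a module $M$, and $\soc M$ for the submodule annihilated by $\fm$. We put $K(M)=\dim_{\F_q}\soc M$. Over a chain ring this is the rank of $M$. The ring $\R$ is \emph{Frobenius} if $K(\R)=1$. In that case $\R$ is self-injective, $|\Hom(M,\R)|=|M|$, and $M$ embeds in $\R^{K(M)}$.

Put $(1/q)_j=\prod_{i=1}^j(1-q^{-i})$ for $0\le j\le\infty$. These numbers lie between $(1/q)_\infty>0$ and $1$, and the Gaussian coefficient satisfies
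\[
\gb{n}{k}_q=q^{k(n-k)}\gb{n}{k}_{1/q}=q^{k(n-k)}\frac{(1/q)_n}{(1/q)_k(1/q)_{n-k}}.
\]

A \emph{code} is a submodule $\cC\subseteq\R^n$. For an integer $0\le k\le n$, it has \emph{dimension} $k$ if $|\cC|=|\R|^k$. Throughout,
\[
h=n-k,\qquad m=\min(k,h).
\]
Let $N(n,k)$ be the number of codes of dimension $k$, and let $\psi(n,k)$ be the proportion of them that are free. A \emph{random code} is chosen uniformly among these $N(n,k)$ codes. A map $\R^k\to\R^n$ is injective exactly when it is injective modulo $\fm$. Hence
\begin{equation}\label{eq:free}
\psi(n,k)=\frac{q^{skh}\gb{n}{k}_{1/q}}{N(n,k)}.
\end{equation}

\subsection{Counting Modules over Chain Rings}

Let $A$ be a chain ring of length $t$, with maximal ideal $(y)$ and residue field $\F_q$. The \emph{shape} of an $A$-module $M$ is the weakly decreasing vector $\mu\in\Z^t$ with $\mu_i=\dim y^{i-1}M/y^iM$. We put $\mu_{t+1}=0$ and
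\[
\mu^*=(\mu_t,\dots,\mu_1),\qquad |\mu|=\sum_i\mu_i,\qquad \langle\mu\rangle_q=\prod_{i=1}^t(1/q)_{\mu_i-\mu_{i+1}}.
\]
We use $\mu^*$ and $|\mu|$ for arbitrary integer vectors as well. A dot denotes the standard inner product, and an integer in a vector expression stands for a constant vector.

The following facts are classical \cite{Butler,HL,Mac}. Free $A$-modules are injective. If $M\subseteq A^n$ has shape $\mu$, then $A^n/M$ has shape $n-\mu^*$, and $|\Aut M|=q^{\mu\cdot\mu}\langle\mu\rangle_q$. If $\nu_i\le\lambda_i$ for all $i$, the number of submodules of shape $\nu$ in a module of shape $\lambda$ is
\begin{equation}\label{eq:birk}
q^{\nu\cdot(\lambda-\nu)}\prod_{i=1}^t\gb{\lambda_i-\nu_{i+1}}{\nu_i-\nu_{i+1}}_{1/q}.
\end{equation}
For submodules of $A^n$ this equals
\begin{equation}\label{eq:birkfree}
q^{\nu\cdot(n-\nu)}\frac{(1/q)_n}{(1/q)_{n-\nu_1}\langle\nu\rangle_q}.
\end{equation}

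We call a pair of submodules $T\subseteq U$ of $A^n$ \emph{separated} if $T\subseteq\Phi\subseteq U$ for some free module $\Phi$.

\begin{lemma}\label{lem:pairs}
The pair $(T,U)$ is separated if and only if the inclusion $T\to U$ factors through a free module. Let $\tau,\omega$ be shapes with $\tau_1+\omega_1\le n$. The separated pairs in which $T$ has shape $\tau$ and $A^n/U$ has shape $\omega$ form one $\GL_n(A)$-orbit, of size
\[
P_q(\tau,\omega)=q^{\omega\cdot(n-\omega)+\tau\cdot(n-\tau)-\tau\cdot\omega}\,
\frac{(1/q)_n}{(1/q)_{n-\omega_1-\tau_1}\langle\tau\rangle_q\langle\omega\rangle_q}.
\]
\end{lemma}

\begin{proof}
If the inclusion factors through a free module, it extends to the injective hull $\Phi$ of $T$, which is free of rank $\tau_1$. The extension is injective because $T$ is essential in $\Phi$. This proves the first claim, the converse being clear. Writing $A^n=\Phi\oplus\Phi'$, we have $U=\Phi\oplus(U\cap\Phi')$. The Smith normal form in $\Phi$ and in $\Phi'$ gives transitivity.

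By \eqref{eq:birkfree} there are $q^{\omega\cdot(n-\omega)}(1/q)_n/((1/q)_{n-\omega_1}\langle\omega\rangle_q)$ choices for $U$. A map $A/(y^j)\to U$ factors through a free module exactly when it sends $1$ into $y^{t-j}U$, which has length $\sum_{i\le j}(n-\omega_i)$. So there are $q^{\tau\cdot(n-\omega)}$ such maps from a fixed module of shape $\tau$. A uniformly random one restricts to a uniformly random linear map from the socle to $y^{t-1}U\cong\F_q^{n-\omega_1}$. It is therefore injective with probability $(1/q)_{n-\omega_1}/(1/q)_{n-\omega_1-\tau_1}$. Dividing by $q^{\tau\cdot\tau}\langle\tau\rangle_q$ gives the formula.
\end{proof}

\subsection{The Two-Generator Property}

A ring has the \emph{two-generator property} if each of its ideals can be generated by two elements. The study of this property in dimension one goes back to Bass \cite{Bass}.

\begin{definition}\label{def:delta}
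Let $\delta(\R)$ be the largest $j$ for which $\R$ has an ideal $J$ such that $\R/J$ is a chain ring of length $j$ and $\ell(\R/J^2)=3j$. For a chain ring we put $\delta(\R)=0$.
\end{definition}

Suppose that $\R$ is Frobenius and $\dim\fm/\fm^2=2$. By Cohen's structure theorem and Serre's theorem on Gorenstein ideals of codimension two \cite[Corollary 21.20]{Eis},
\begin{equation}\label{eq:pres}
\R=S/(f,g),\qquad f,g\in\fn^2,
\end{equation}
where $(S,\fn)$ is a complete regular local ring of dimension $2$.

\begin{lemma}\label{lem:two}
The ring \eqref{eq:pres} has the two-generator property if and only if $(f,g)\not\subseteq\fn^3$.
\end{lemma}

\begin{proof}
If $f,g\in\fn^3$, then $\fm^2$ needs three generators. Suppose that $f\notin\fn^3$. A non-zero binary quadratic form does not vanish at all $q+1\ge3$ points of the projective line. So we can write $\fn=(x,y)$ with $(f,y)=(x^2,y)$. An ideal of $\R$ lifts to an ideal $J$ of finite index in $O=S/(f)$. As $y$ is a non-zero-divisor of $O$, we get $\ell(J/yJ)=\ell(O/yO)=2$. Hence two elements generate $J$.
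\end{proof}

\begin{proposition}\label{prop:order}
Let $\R$ be a Frobenius ring with the two-generator property that is not a chain ring. Then $\delta=\delta(\R)\ge1$, and there are rings $O\subseteq V$ and elements $y,g\in O$, both non-zero-divisors of $V$, with the following properties, where $z=y^\delta$.
\begin{enumerate}
\item $\R=O/gO$, and $V$ is a finite product of discrete valuation rings.
\item $zV\subseteq O$, and $A=O/zV$ is a chain ring of length $\delta$ with maximal ideal $(y)$.
\item $B=V/zV$ is a free $A$-module with a basis $1,\theta$.
\item $g\in z^2V$.
\end{enumerate}
\end{proposition}

\begin{proof}
Use \eqref{eq:pres}. The ideals $J$ for which $S/J$ is a chain ring of length $j$ are those of the form $(x,y^j)$ with $\fn=(x,y)$. They satisfy $\ell(S/J^2)=3j$. So $\delta$ is the largest $j$ with $f,g\in(x,y^j)^2$ for some such $x,y$, and $\delta\ge1$.

Assume $f\notin\fn^3$ and write $f$ as a combination of $x^2,xy^\delta,y^{2\delta}$. If $\delta\ge2$, the coefficient of $x^2$ is a unit. If $\delta=1$, this can be arranged as in Lemma \ref{lem:two}. After changing generators we may assume
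\[
f=x^2+f_1xy^\delta+f_0y^{2\delta},\qquad g=g_1xy^\delta+g_0y^{2\delta}.
\]
Put
\[
O=S/(f),\qquad F=\theta^2+f_1\theta+f_0,\qquad V=S[\theta]/(x-y^\delta\theta,\,F).
\]
The ring $V$ is finite over $S$, so it is the product of its localizations. These are taken at the ideals $(x,y,p(\theta))$, where $p$ lifts an irreducible factor of $\bar F\in\F_q[\theta]$. At such an ideal, $S[\theta]/(x-y^\delta\theta)$ is regular with parameters $y,p(\theta)$. Thus $V$ is a product of discrete valuation rings if $\bar F$ is squarefree.

If $\bar F$ is not squarefree, we add a multiple of $y^\delta$ to $x$ to achieve $f_0,f_1\in\fn$. Then $x\in(y,\theta)^2$ and $F\equiv f_0$ modulo $(y,\theta)^2$. So $V$ is a discrete valuation ring provided that $f_0\notin(x,y^2)$.

It remains to remove the case $f_1\in\fn$, $f_0\in(x,y^2)$. Here $f\in(x,y^{\delta+1})^2$. By the maximality of $\delta$, either $g_1\notin\fn$ or $g_0\notin(x,y^2)$. Replace $f$ by $f+yg$ if $g_0$ is a unit, and by $f+g$ otherwise. The new $f$ has either $\bar F=\theta(\theta+\bar g_1)$ with $\bar g_1\ne0$, or $f_1\in\fn$ and $f_0\in\fn\setminus(x,y^2)$. Both cases were treated above.

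The map $O\to V$ is an isomorphism after inverting $y$, and $y$ is a non-zero-divisor of $O$. So the map is injective. From $V=O+O\theta$ we get $zV=(x,y^\delta)O$. Hence $A=S/(x,y^\delta)$, $B=A[\theta]/(F)$ and $g\in z^2V$. Finally, $V/yV$ and $V/gV$ are finite, so $y$ and $g$ are non-zero-divisors of $V$.
\end{proof}

Write $V=\prod_\alpha V_\alpha$. Let $q_\alpha=q^{d_\alpha}$ be the size of the residue field of $V_\alpha$. Let $e_\alpha$ and $s_\alpha=2\delta e_\alpha+r_\alpha$ be the valuations of $y$ and $g$ in $V_\alpha$, so that $r_\alpha\ge0$. Since $|V/yV|=q^2$ and $|V/gV|=|O/gO|$, we have
\begin{equation}\label{eq:der}
\sum_\alpha d_\alpha e_\alpha=2,\qquad \sum_\alpha d_\alpha r_\alpha=s-4\delta.
\end{equation}

\section{The Density of Free Modules}\label{sec:dens}

The aim of this section is the following theorem.

\begin{theorem}\label{thm:main}
Let $\R$ be a finite commutative local ring, and let $n\to\infty$ with $k/n\to\rho\in(0,1)$.
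\begin{enumerate}
\item If $\R$ is a chain ring, then $\psi(n,k)$ has a positive limit \cite{BHKW}.
\item If $\R$ is a Frobenius ring with the two-generator property and is not a chain ring, then
\[
\psi(n,k)\sim\frac{1}{\kappa_\R\, m^{\delta(\R)}},
\]
with $0<\kappa_\R<\infty$ given by \eqref{eq:kappa}.
\item For all other $\R$ there is $c>0$ with $q^{-s^2n^2}\le\psi(n,k)\le q^{-cn^2}$ for all large $n$.
\end{enumerate}
\end{theorem}

We recall why (1) holds, as the argument is a model for (2). By \eqref{eq:birkfree}, the number of codes of shape $k+u$ over a chain ring is
\begin{equation}\label{eq:chain}
q^{skh+(h-k)|u|-u\cdot u}\,\frac{(1/q)_n}{(1/q)_{h-u_1}\langle k+u\rangle_q}.
\end{equation}
Dominated convergence gives
\[
\frac1{\psi(n,k)}\longrightarrow\sum_{\substack{u_1\ge\dots\ge u_s\\ |u|=0}}\frac{q^{-u\cdot u}}{\prod_{j<s}(1/q)_{u_j-u_{j+1}}},
\]
which is the series of \cite{BHKW} in other variables. In case (2) the positive definite form $u\cdot u$ will be replaced by a semidefinite form whose kernel has dimension $\delta$.

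\subsection{Frobenius Rings with the Two-Generator Property}

In this subsection $\R$ is as in Proposition \ref{prop:order}. Let $\xi=(a,b,u)$ range over the tuples with $a,b\in\Z^\delta$ and $u=(u^\alpha)_\alpha$, where each $u^\alpha\in\Z^{r_\alpha}$ is weakly decreasing. Put
\[
|\xi|=|a|+|b|+\sum_\alpha d_\alpha|u^\alpha|,\qquad
Q(\xi)=\sum_{i=1}^\delta(a_i^2-a_ib_i+b_i^2)+\sum_\alpha d_\alpha\,u^\alpha\cdot u^\alpha,
\]
and
\begin{equation}\label{eq:kappa}
\kappa_\R=\frac{1}{\delta!\,(1/q)_\infty^{3\delta-1}}\sum_{|\xi|=0}q^{-Q(\xi)}
\prod_{\alpha:\,r_\alpha\ge1}\frac{1}{(1/q_\alpha)_\infty\prod_{j=1}^{r_\alpha-1}(1/q_\alpha)_{u^\alpha_j-u^\alpha_{j+1}}}.
\end{equation}
The series converges because $Q$ is positive definite. The form $a^2-ab+b^2$ is the one in the $A_2$ Rogers--Ramanujan identities \cite{ASW}. We prove a refinement of Theorem \ref{thm:main}(2).

\begin{theorem}\label{thm:two}
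As $m\to\infty$ we have $1/\psi(n,k)\sim\kappa_\R m^\delta$. Moreover, for each $0<t\le1$ a random code $\cC$ satisfies
\[
\Pr\bigl(K(\cC)\le k+tm\bigr)\longrightarrow t^\delta .
\]
\end{theorem}

We identify a code $\cC$ with the $O$-module $X$ such that $gO^n\subseteq X\subseteq O^n$ and $\cC=X/gO^n$. A \emph{lattice} is a $V$-module $\Lambda$ with $gV^n\subseteq\Lambda\subseteq V^n$. It determines two submodules of $B^n$,
\[
\tp\Lambda=(\Lambda+zV^n)/zV^n,\qquad \bt\Lambda=\{v\in V^n\mid gv\in z\Lambda\}/zV^n.
\]

\begin{definition}
A lattice $\Lambda$ is \emph{rational} if $\tp\Lambda=BT$ and $\bt\Lambda=BU$ for some $A$-submodules $T,U\subseteq A^n$. A \emph{marked code} is a pair $(X,\Lambda)$ of a code and a rational lattice with $z\Lambda\subseteq X\subseteq\Lambda$.
\end{definition}

Since $BT=T\oplus T\theta$, a rational lattice determines $T=A^n\cap\tp\Lambda$, and likewise $U$. We write $\tau$ and $\omega$ for the shapes of $T$ and $A^n/U$. We will show that every code has a canonical marking, count the marked codes exactly, and then show that almost all markings are canonical.

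\begin{lemma}\label{lem:canon}
For a code $X$ put
\[
\Lambda(X)=VX+\{v\in zV^n\mid zVv\subseteq X\}.
\]
Then $(X,\Lambda(X))$ is a marked code, and for this marking $K(\cC)=n-\omega_\delta$.
\end{lemma}

\begin{proof}
Clearly $\Lambda=\Lambda(X)$ is a lattice containing $X$. We have $z\Lambda\subseteq X$ because $zV\subseteq O$. The module $\tp\Lambda$ is generated by the image of $X$ in $A^n$.

For $v\in V^n$ we claim that $gv\in z\Lambda$ if and only if $gVv\subseteq X$. The forward implication holds since $z\Lambda$ is a $V$-submodule of $X$. Conversely, if $gVv\subseteq X$, then the element $(g/z)v$ of $zV^n$ lies in $\Lambda$ by definition.

Thus $\bt\Lambda$ is the largest $B$-submodule of $Y=\{v\in V^n\mid gv\in X\}/zV^n$. The $A$-module $Y$ contains $A^n$, so $Y=A^n\oplus U\theta$ for some $U\subseteq A^n$. An element $v=v_0+v_1\theta$ satisfies $v,\theta v\in Y$ exactly when $v_0,v_1\in U$. Hence $\bt\Lambda=BU$.

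Finally, the non-zero ideal $gV/gO$ of $\R$ contains $\soc\R$. So $\cC$ has the same socle as $(X\cap gV^n)/gO^n\cong Y/A^n\cong U$, and $U$ has rank $n-\omega_\delta$.
\end{proof}

Let $\Lambda=\prod_\alpha\Lambda_\alpha$ be a lattice. For each $\alpha$ choose a uniformizer $\pi$ of $V_\alpha$ and a basis $\epsilon_1,\dots,\epsilon_n$ of $V_\alpha^n$ with
\begin{equation}\label{eq:smith}
\Lambda_\alpha=\bigoplus_j V_\alpha\pi^{v_j}\epsilon_j,\qquad 0\le v_j\le s_\alpha .
\end{equation}
The $j$-th summands of $\Lambda_\alpha/gV_\alpha^n$, $(\bt\Lambda)_\alpha$ and $(\tp\Lambda)_\alpha$ have lengths $s_\alpha-v_j$, $\min(\delta e_\alpha,s_\alpha-v_j)$ and $\max(0,\delta e_\alpha-v_j)$ over $V_\alpha$. So the shape of $\Lambda_\alpha/gV_\alpha^n$ is the concatenation of the shape of $(\bt\Lambda)_\alpha$, a vector $\mu^\alpha\in\Z^{r_\alpha}$, and the shape of $(\tp\Lambda)_\alpha$.

If $\Lambda$ is rational, the first and last pieces are $n-\omega^*$ and $\tau$, with each entry repeated $e_\alpha$ times. We then put $\mu^\alpha_0=n-\omega_1$ and $\mu^\alpha_{r_\alpha+1}=\tau_1$, so that
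\begin{equation}\label{eq:mu}
\mu^\alpha_0\ge\mu^\alpha_1\ge\dots\ge\mu^\alpha_{r_\alpha+1}.
\end{equation}

\begin{lemma}\label{lem:lattices}
For shapes $\tau,\omega$ and vectors $\mu=(\mu^\alpha)_\alpha$ satisfying \eqref{eq:mu}, the number of rational lattices with these data is
\[
P_q(\tau,\omega)\,q^{2\tau\cdot\omega}\prod_\alpha q_\alpha^{\mu^\alpha\cdot(n-\mu^\alpha)}
\frac{(1/q_\alpha)_{n-\omega_1-\tau_1}}{\prod_{j=0}^{r_\alpha}(1/q_\alpha)_{\mu_j^\alpha-\mu^\alpha_{j+1}}}.
\]
\end{lemma}

\begin{proof}
Consider all lattices, rational or not, that have the concatenated shapes just described. They form one $\GL_n(V)$-orbit. For each of them, $(\tp\Lambda,\bt\Lambda)$ is separated in every component, by the span of the $\epsilon_j$ with $v_j<\delta e_\alpha$. This uses $g\in z^2V$.

By equivariance and Lemma \ref{lem:pairs}, all separated pairs with the given shapes occur equally often. Their number is $\prod_\alpha P_{q_\alpha}(\tau^\alpha,\omega^\alpha)$, where $\tau^\alpha$ and $\omega^\alpha$ have each entry repeated $e_\alpha$ times. Divide the number of lattices, given in each component by \eqref{eq:birkfree}, by this product. By \eqref{eq:der}, the quotient is the stated expression without the factor $P_q(\tau,\omega)$.

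It remains to see that $(BT,BU)$ is separated in every component exactly when $(T,U)$ is separated. One direction is clear. For the other, $T\to U$ is the composite of $T\to BT\to BU$ with the projection $BU\to U$. It therefore factors through a projective $B$-module, which is free over $A$, and Lemma \ref{lem:pairs} applies.
\end{proof}

Fix a rational lattice $\Lambda$ and define the $A$-modules
\[
G=(gO^n+z\Lambda)/z\Lambda,\qquad E=(O^n\cap\Lambda)/z\Lambda,\qquad D=E/G.
\]
The marked codes $(X,\Lambda)$ correspond to the submodules $W=X/(gO^n+z\Lambda)$ of $D$. We write $\nu$ for the shape of $W$. Let $\Phi\subseteq\Lambda/z\Lambda$ be the image of all summands in \eqref{eq:smith} with $v_j\ge\delta e_\alpha$, taken over all $\alpha$.

\begin{lemma}\label{lem:D}
The $A$-module $\Phi$ is free and $G\subseteq\Phi\subseteq E$. The module $G$ has shape $\omega$ and contains no non-zero $V$-submodule. The module $D$ has shape $\lambda=2n-\tau^*-\omega^*$, and
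\begin{equation}\label{eq:length}
\ell(\cC)=|\nu|+2|\tau|-|\omega|+\delta n+\sum_\alpha d_\alpha|\mu^\alpha|.
\end{equation}
\end{lemma}

\begin{proof}
The module $\Phi$ is projective over $B$, hence free over $A$. Its summands come from $zV^n\subseteq O^n$, so $\Phi\subseteq E$. If $v_j<\delta e_\alpha$, then $g\epsilon_j\in z\Lambda$. So $G\subseteq\Phi$.

Multiplication by $g$ embeds $B^n/BU=(A^n/U)\oplus(A^n/U)\theta$ in $\Lambda/z\Lambda$, and maps the first summand onto $G$. Hence $G$ has shape $\omega$, and $\theta v\notin G$ for every non-zero $v\in G$.

The quotient of $\Lambda/z\Lambda\cong A^{2n}$ by $E$ is $(BT+A^n)/A^n\cong T$. So $E$ has shape $2n-\tau^*$. As $\Phi$ is a direct summand of $E$, we have $D\cong\Phi/G\oplus E/\Phi$, which has shape $\lambda$.

Comparing all modules with $zgV^n$ gives $\ell(\cC)=|\nu|+|\omega|+\ell(\Lambda/gV^n)-\delta n$, with lengths taken over $O$. Moreover $\ell(\Lambda/gV^n)=2(\delta n-|\omega|)+\sum_\alpha d_\alpha|\mu^\alpha|+2|\tau|$. This proves \eqref{eq:length}.
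\end{proof}

We now change variables from $(\tau,\omega,\nu,\mu)$ to $w\in\Z^\delta$ and $\xi=(a,b,u)$ by
\begin{equation}\label{eq:vars}
\tau=k-w,\qquad\omega=h-w-a,\qquad\nu^*=k+w+b,\qquad\mu^\alpha=k+u^\alpha.
\end{equation}
Then $(\lambda-\nu)^*=h+w+a-b$. We call $(w,\xi)$ \emph{admissible} if $\tau,\omega,\nu$ are shapes, \eqref{eq:mu} holds, and $\nu_i\le\lambda_i$ for all $i$.

\begin{proposition}\label{prop:count}
A marked code with data $(w,\xi)$ has $\ell(\cC)=sk+|\xi|$. For admissible $(w,\xi)$, the number of such marked codes is
\[
q^{skh+(h-k)|\xi|-Q(\xi)}\,\Pi(w,\xi),
\]
where
\begin{align*}
\Pi(w,\xi)={}&\frac{(1/q)_n}{(1/q)_{n-\omega_1-\tau_1}\langle\tau\rangle_q\langle\omega\rangle_q}
\prod_{i=1}^\delta\gb{\lambda_i-\nu_{i+1}}{\nu_i-\nu_{i+1}}_{1/q}\\
&\times\prod_\alpha\frac{(1/q_\alpha)_{n-\omega_1-\tau_1}}{\prod_{j=0}^{r_\alpha}(1/q_\alpha)_{\mu_j^\alpha-\mu^\alpha_{j+1}}}
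\end{align*}
is bounded by a constant depending only on $\R$.
\end{proposition}

\begin{proof}
The first claim follows from \eqref{eq:length} and \eqref{eq:der}. By Lemmas \ref{lem:lattices} and \ref{lem:D} and by \eqref{eq:birk}, the number of marked codes is $\Pi(w,\xi)$ times $q$ to the power
\[
\tau\cdot(n-\tau)+\omega\cdot(n-\omega)+\tau\cdot\omega+\nu^*\cdot(2n-\tau-\omega-\nu^*)+\sum_\alpha d_\alpha\,\mu^\alpha\cdot(n-\mu^\alpha).
\]
After substituting \eqref{eq:vars}, the $i$-th coordinate of the first four terms contributes
\[
4kh+(h-k)(a_i+b_i)-(a_i^2-a_ib_i+b_i^2),
\]
which does not involve $w_i$. Each entry $k+u^\alpha_j$ contributes $d_\alpha\bigl(kh+(h-k)u^\alpha_j-(u^\alpha_j)^2\bigr)$. Now apply \eqref{eq:der}.
\end{proof}

The cancellation of $w$ is the source of the factor $m^\delta$. We call $w$ \emph{interior} if all of $w_1,\ w_2-w_1,\ \dots,\ w_\delta-w_{\delta-1},\ m-w_\delta$ are at least $\sqrt m$. For fixed $\xi$ and large $m$, every interior $w$ gives an admissible pair.

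\begin{lemma}\label{lem:most}
Fix $\xi$. Among the marked codes with data $(w,\xi)$, the proportion with $\Lambda\ne\Lambda(X)$ tends to $0$ as $m\to\infty$, uniformly in interior $w$.
\end{lemma}

\begin{proof}
Here $O(1)$ may depend on $\xi$. Fix $\Lambda$ and put $Z=((\Lambda\cap z^2V^n)+z\Lambda)/z\Lambda$. Consider two conditions on $X$:
\begin{itemize}
\item[(i)] the image of $X$ in $A^n$ is all of $T$;
\item[(ii)] $X/z\Lambda$ contains no simple $V$-submodule of $Z$.
\end{itemize}
If (i) holds, then $\Lambda=VX+(\Lambda\cap zV^n)\subseteq\Lambda(X)$. Suppose that (ii) holds, and let $v\in zV^n$ satisfy $zVv\subseteq X$. The image of $zVv$ is a $V$-submodule of $Z$ inside $X/z\Lambda$. So it is zero, and $v\in\Lambda$. Thus (ii) gives $\Lambda(X)\subseteq\Lambda$. It suffices to show that both conditions hold with probability $1-o(1)$.

We obtain a uniformly random $W$ as the image of a uniformly random injection $W_0\to D$, where $W_0$ is a fixed module of shape $\nu$. By \eqref{eq:birk} and the formula for $|\Aut W_0|$, at least a fraction $(1/q)_\infty^\delta$ of all homomorphisms are injective. So an event of probability $o(1)$ for a random homomorphism also has probability $o(1)$ for a random injection.

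The natural map $D\to T$ is onto. Under a random homomorphism, the generators of the $\nu_\delta$ free summands of $W_0$ go to independent uniform elements of $T$. They fail to generate $T$ with probability at most $q^{\tau_1-\nu_\delta}=q^{-2w_1+O(1)}$. This settles (i).

For (ii), decompose $W_0$ and $D$ into cyclic modules. A homomorphism is split injective if, for each $j$, its block
\[
(A/(y^j))^{\nu_j-\nu_{j+1}}\longrightarrow(A/(y^j))^{\lambda_j-\lambda_{j+1}}
\]
is injective modulo $y$. Since $(\lambda-\nu)^*=h+w+a-b$ and $w$ is interior, the second rank exceeds the first by at least $\sqrt m-O(1)$. So $W$ is a direct summand of $D$ with probability $1-o(1)$.

Condition on this event. Then $W\cap y^{\delta-1}D=y^{\delta-1}W$ has codimension $\lambda_\delta-\nu_\delta=h+w_1+O(1)$ in $y^{\delta-1}D$. It is uniformly distributed, because $\Aut D$ induces every linear automorphism of $y^{\delta-1}D$. So it contains a given subspace of dimension $i\in\{1,2\}$ with probability at most $q^{-i(h+w_1)+O(1)}$.

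Only the summands of \eqref{eq:smith} with $v_j>\delta e_\alpha$ contribute to $Z$. So $Z\subseteq\Phi$, and for each $\alpha$ the number of these summands is $n-\mu^\alpha_{r_\alpha}\le h+O(1)$. Hence $Z_\alpha$ has at most $q^{d_\alpha h+O(1)}$ simple submodules $\Sigma$. Each lies in $\soc\Phi=y^{\delta-1}\Phi$, so its image in $D$ lies in $y^{\delta-1}D$. This image is non-zero by Lemma \ref{lem:D}. It has dimension $d_\alpha$ unless $d_\alpha=2$ and $\Sigma\cap G\neq0$, which happens for at most $|\soc G|=q^{\omega_1}\le q^{h+O(1)}$ modules $\Sigma$.

Thus for $i=1,2$, at most $q^{ih+O(1)}$ modules $\Sigma$ have an image of dimension $i$. By the union bound, (ii) fails with conditional probability at most $q^{-w_1+O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
By Lemma \ref{lem:canon} and Proposition \ref{prop:count}, the codes of dimension $k$ with $K(\cC)\le k+tm$ correspond to the marked codes with
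\[
\Lambda=\Lambda(X),\qquad|\xi|=0,\qquad w_\delta+a_\delta\le tm.
\]
Admissibility forces $-a_1/2\le w_1\le\dots\le w_\delta\le\min(k,h-a_\delta)$. So, after division by $q^{skh}m^\delta$, the contribution of a given $\xi$ is at most a constant times $(1+a\cdot a)^\delta q^{-Q(\xi)}$. This bound is summable over $\xi$, so we may take the limit for each $\xi$ separately.

For fixed $\xi$, there are $(1+o(1))(tm)^\delta/\delta!$ interior $w$ with $w_\delta+a_\delta\le tm$, and only $o(m^\delta)$ admissible $w$ that are not interior. For interior $w$, every subscript in $\Pi(w,\xi)$ tends to infinity except for the differences $u^\alpha_j-u^\alpha_{j+1}$ with $1\le j<r_\alpha$. Hence, uniformly in such $w$,
\[
\Pi(w,\xi)\longrightarrow\frac1{(1/q)_\infty^{3\delta}}\prod_{\alpha:\,r_\alpha\ge1}\frac{1}{(1/q_\alpha)_\infty\prod_{j=1}^{r_\alpha-1}(1/q_\alpha)_{u^\alpha_j-u^\alpha_{j+1}}}.
\]
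By Lemma \ref{lem:most}, the condition $\Lambda=\Lambda(X)$ does not affect the limit. The number of codes in question is therefore asymptotic to $\kappa_\R(tm)^\delta q^{skh}/(1/q)_\infty$.

Finally, the case $t=1$ accounts for all but $o(q^{skh}m^\delta)$ codes, since for fixed $\xi$ only $O(m^{\delta-1})$ admissible $w$ have $w_\delta+a_\delta>m$. Both claims now follow from \eqref{eq:free}.
\end{proof}

\subsection{The Remaining Local Rings}

Every code is generated by $sn$ vectors, so $N(n,k)\le q^{s^2n^2}$. This is the lower bound in Theorem \ref{thm:main}(3). For the upper bound we construct many non-free codes.

\begin{proposition}\label{prop:nonfrob}
If $\R$ is not Frobenius and $k/n\to\rho\in(0,1)$, then $\psi(n,k)\le q^{-cn^2}$ for some $c>0$ and all large $n$.
\end{proposition}

\begin{proof}
Let $\sigma=K(\R)\ge2$, $j=\lfloor m/(2s)\rfloor$ and $M=\R^{k-j}\oplus\F_q^{sj}$. A random map $M\to\R^n$ is injective on $\R^{k-j}$ with probability at least $(1/q)_\infty$. It is then injective if the induced map from $\F_q^{sj}$ to a space of dimension $\sigma(h+j)$ is injective. So there are at least $(1/q)_\infty^2\,q^{sn(k-j)+\sigma snj}$ injections. Also
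\[
\ell(\End M)=s(k-j)^2+(1+\sigma)sj(k-j)+s^2j^2.
\]
Hence at least $(1/q)_\infty^2\,q^{skh+s(\sigma-1)hj-s(s-\sigma)j^2}$ codes are isomorphic to $M$. The exponent is at least $skh+shj/2$, and \eqref{eq:free} gives the claim.
\end{proof}

For the rest of this subsection $\R$ is Frobenius. For integers $k',h'\ge0$ let
\[
\gamma(k',h')=\sum_{M'}\frac{q^{sk'^2}}{|\Aut M'|},\qquad
\Gamma(k,h)=\sum_{k'\le k,\ h'\le h}\gamma(k',h').
\]
Here $M'$ runs over the isomorphism classes of modules without a free summand that satisfy $|M'|=|\R|^{k'}$ and $K(M')=k'+h'$. The function $\Gamma$ is non-decreasing in each argument.

\begin{lemma}\label{lem:Gamma}
We have $(1/q)_\infty^2\,\Gamma(k,h)\le1/\psi(n,k)\le\Gamma(k,h)$. For $k,h\geq1$, a random code satisfies
\begin{align*}
\Pr(\soc\R^n\not\subseteq\cC)&\le(1/q)_\infty^{-2}\,\Gamma(k,h-1)/\Gamma(k,h),\\
\Pr(\cC\not\subseteq\fm\R^n)&\le(1/q)_\infty^{-2}\,\Gamma(k-1,h)/\Gamma(k,h).
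\end{align*}
\end{lemma}

\begin{proof}
There are $|M|^n$ maps $M\to\R^n$, and by self-injectivity their restrictions to $\soc M$ are equidistributed. So if $K(M)\le n$, the number of codes isomorphic to $M$ is
\begin{equation}\label{eq:iso}
\frac{|M|^n}{|\Aut M|}\cdot\frac{(1/q)_n}{(1/q)_{n-K(M)}}.
\end{equation}
Let $|M|=|\R|^k$ and write $M=\R^{k-k'}\oplus M'$ with $M'$ as above. Then $K(M)=k+h'$, and $h'\ge0$ because $M'$ embeds in $\R^{K(M')}$. The two summands have no indecomposable summand in common, so
\[
|\Aut M|=|\GL_{k-k'}(\R)|\,|\Aut M'|\,|M'|^{2(k-k')}.
\]
Summing \eqref{eq:iso} and using \eqref{eq:free}, we obtain
\[
\frac1{\psi(n,k)}=\sum_{k'\le k,\ h'\le h}\gamma(k',h')\,\frac{(1/q)_k(1/q)_h}{(1/q)_{k-k'}(1/q)_{h-h'}}.
\]
Each fraction lies between $(1/q)_\infty^2$ and $1$. A code that does not contain $\soc\R^n$ has $h'<h$. A code that is not contained in $\fm\R^n$ has a free summand, so $k'<k$.
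\end{proof}

We use one more standard fact. Let $L$ be a finitely generated module over a one-dimensional Noetherian local ring. Let $\varphi$ be an $r\times r$ matrix whose determinant is a parameter of the ring and a non-zero-divisor on $L$. Then
\begin{equation}\label{eq:det}
\ell(L^r/\varphi L^r)=\ell\bigl(L/(\det\varphi)L\bigr).
\end{equation}
This follows from \cite[Lemma A.2.6]{Fulton} by additivity along a prime filtration of $L$.

\begin{proposition}\label{prop:three}
If $\R$ is Frobenius and does not have the two-generator property, then $\Gamma(k,h)\ge q^{cm^2}$ for some $c>0$ and all large $m$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:Gamma} and \eqref{eq:free}, $\Gamma(k,h)\ge(1/q)_\infty q^{-skh}N(k+h,k)$. As $\Gamma$ is monotone, it suffices to find, for each large integer $i$, parameters $k,h=O(i)$ with $N(k+h,k)\ge q^{skh+i^2}$.

Suppose first that $\dim\fm/\fm^2\ge3$. Take $n=si$, and consider the codes between $\fm^2\R^n$ and $\fm\R^n$ that have colength $n$ in $\fm\R^n$. There are at least $q^{2n^2}$ of them, and they have $h=2i$ and $k=(s-2)i$. Since $2n^2-skh=4si^2$, we are done.

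By Lemma \ref{lem:two}, the remaining case is \eqref{eq:pres} with $f,g\in\fn^3$. Write $\fn=(x,y)$ and
\[
f=f_0x^2+f_1xy+f_2y^2,\qquad g=g_0x^2+g_1xy+g_2y^2,
\]
with all coefficients in $\fn$. The matrix
\[
\varphi(t)=\begin{pmatrix}y&-x&0\\0&y&-x\\f_0+tg_0&f_1+tg_1&f_2+tg_2\end{pmatrix}
\]
has determinant $f+tg$. Put $j=2si$ and $n=3j$. Let $S'=S[t]/(p)$, where $p$ is monic of degree $j$ and irreducible modulo $\fn$. Then $S'$ is a complete regular local ring. By Hensel's lemma, $p$ has roots $t_1=t,t_2,\dots,t_j$ in $S'$ with distinct residues. Let $\R'=S'/(f,g)$, which is free of rank $j$ over $\R$. Write $\ell'$ for length over $S'$, so that $\ell=j\ell'$.

Let $Y_r$ be the cokernel of $\varphi(t_r)$ on $\R'^3$, and put $Y=Y_1$. This is also the cokernel of the injective map $\varphi(t_1)$ on $(S'/(g))^3$. So $\ell'(Y)=s$ by \eqref{eq:det}. The snake lemma for multiplication by $f$ gives an exact sequence
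\begin{equation}\label{eq:four}
0\to Y\to\R'^3\to\R'^3\to Y\to0 .
\end{equation}

We next bound $\End_\R Y$. Since $\R'\otimes_\R Y\cong\bigoplus_rY_r$, we have
\[
\End_\R Y\cong\bigoplus_{r=1}^j\Hom_{\R'}(Y_r,Y).
\]
The $r$-th summand is the kernel of $\varphi(t_r)^{\mathsf T}$ on $Y^3$, and has the same length as the cokernel. For $r=1$ we use the trivial bound $3s$. For $r\ne1$, let $L$ be the cokernel of $\varphi(t_1)$ on $S'^3$. It has projective dimension $1$ over $S'$, so it is a Cohen--Macaulay module of dimension $1$ over $S'/(f+t_1g)$. We have $Y=L/gL$, and $\det\varphi(t_r)$ acts on $L$ as the unit $t_r-t_1$ times $g$. By \eqref{eq:det}, the cokernel of $\varphi(t_r)^{\mathsf T}$ on $L^3$ has length $s$, and it maps onto the cokernel on $Y^3$. Therefore $\ell(\End_\R Y)\le sj^2+2sj$.

By \eqref{eq:four}, $Y$ embeds in $\R'^3\cong\R^n$. So by \eqref{eq:iso}, at least $(1/q)_\infty q^{2sj^2-2sj}$ codes $\cC\subseteq\R^n$ are isomorphic to $Y$. Each has $\dim\cC/\fm\cC=n$, because the entries of $\varphi(t_1)$ are non-units. Each also has $K(\R^n/\cC)\le n$. Indeed, this holds for the embedding in \eqref{eq:four}, and
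\[
K(\R^n/\cC)=n-K(\cC)+\dim\Ext^1_\R(\F_q,\cC)
\]
does not depend on the embedding.

Each such $\cC$ contains at least $q^{si(n-si)}$ codes $\cC'\supseteq\fm\cC$ of colength $si$. For such a $\cC'$ we have $K(\R^n/\cC')\le n+si$, and $\cC/\cC'$ is a subspace of $\soc(\R^n/\cC')$ of dimension $si$. So each $\cC'$ arises from at most $q^{sin}/(1/q)_\infty$ codes $\cC$. We obtain at least
\[
(1/q)_\infty^2\,q^{2sj^2-2sj-s^2i^2}
\]
codes $\cC'$, with $k=j-i$ and $h=2j+i$. As $j=2si$, this exponent exceeds $skh$ by $(s^2+s)i^2-4s^2i$, which suffices.
\end{proof}

Propositions \ref{prop:nonfrob} and \ref{prop:three} and Lemma \ref{lem:Gamma} complete the proof of Theorem \ref{thm:main}.

\subsection{Products and Examples}

The definition of $\psi(n,k)$ makes sense for every finite ring.

\begin{corollary}\label{cor:product}
Let $\R$ be a finite commutative ring with local factors $\R_i$, and let $k/n\to\rho\in(0,1)$. If every $\R_i$ is Frobenius and has the two-generator property, then $\psi(n,k)=\Theta(n^{-\delta})$ with $\delta=\sum_i\delta(\R_i)$. Otherwise $\psi(n,k)=e^{-\Theta(n^2)}$.
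\end{corollary}

\begin{proof}
A code is a product of codes $\cC_i$ over the $\R_i$, and it is free of rank $k$ exactly when each $\cC_i$ is. Hence $\psi(n,k)$ is at most the product of the local densities, and Theorem \ref{thm:main} gives the upper bounds. The lower bound in the second case holds because there are $e^{O(n^2)}$ codes in total.

In the first case each factor satisfies
\[
\sum_{\cC_i}q_i^{-(h-k)(\ell(\cC_i)-s_ik)}=O\bigl(q_i^{s_ikh}\,n^{\delta(\R_i)}\bigr),
\]
where the sum is over codes of all sizes. For a chain ring this follows from \eqref{eq:chain}. Otherwise it follows from Lemma \ref{lem:canon} and Proposition \ref{prop:count}, as there are at most $(n+1)^{\delta(\R_i)}$ vectors $w$. Multiply these estimates. Each code with $\prod_i|\cC_i|=|\R|^k$ contributes exactly $1$ to the product of the left sides. So $N(n,k)=O(|\R|^{kh}n^\delta)$.
\end{proof}

\begin{example}
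The rings $\F_2[u,v]/(u^2,v^2)$ and $(\Z/4\Z)[u]/(u^2)$ have $s=4$ and $\delta=1$. Hence all $r_\alpha$ vanish, and
\[
\kappa_\R=\frac{1}{(1/2)_\infty^2}\sum_{a\in\Z}2^{-3a^2}\approx14.99 .
\]
\end{example}

Table \ref{tab} lists further Frobenius rings. To compute $\delta$, suppose that $f=x^2$ with $\fn=(x,y)$. If $S/J$ is a chain ring and $x^2\in J^2$, then $x\in J$. So $\delta$ is the largest $j$ with $g\in(x,y^j)^2$. For the rings of quasi-cyclic codes take $x=p$ and $y=X-1$, and use that $\binom{p^b}{i}$ has $p$-adic valuation $b-v_p(i)$ for $1\le i\le p^b$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Ring & Parameters & $\psi(n,k)$\\\hline
$\F_q[u,v]/(u^2,v^b)$ & $b\ge2$ & $\Theta(n^{-\lfloor b/2\rfloor})$\\
$(\Z/p^a\Z)[u]/(u^2)$ & $a\ge2$ & $\Theta(n^{-\lfloor a/2\rfloor})$\\
$(\Z/p^2\Z)[X]/(X^{p^b}-1)$ & $b\ge1$ & $\Theta(n^{-p^{b-1}})$\\\hline
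$(\Z/p^a\Z)[X]/(X^{p^b}-1)$ & $a\ge3$, $b\ge2$ & $e^{-\Theta(n^2)}$\\
$\F_q[u,v]/(u^a,v^b)$ & $a,b\ge3$ & $e^{-\Theta(n^2)}$\\
$\F_q[u_1,\dots,u_r]/(u_1^2,\dots,u_r^2)$ & $r\ge3$ & $e^{-\Theta(n^2)}$\\\hline
\end{tabular}
\medskip
\caption{Proportion of free codes at a fixed rate in $(0,1)$}\label{tab}
\end{table}

\section{Connections to Coding Theory}\label{sec:codes}

In this section $\R$ is a local Frobenius ring. We write $d(\cC)$ for the minimum Hamming distance and $\cC^\perp$ for the dual under the standard inner product. Let $H_q$ be the $q$-ary entropy function, with inverse $H_q^{-1}\colon[0,1]\to[0,1-1/q]$.

\subsection{The Distance of a Random Code}

Every non-zero codeword has a non-zero multiple in the socle, so $d(\cC)=d(\soc\cC)$. The group $\GL_n(\R)$ preserves the distribution of a random code, and acts on $\soc\R^n\cong\F_q^n$ through $\GL_n(\F_q)$. Hence, given $K(\cC)=K$, the socle is a uniformly random $q$-ary code of dimension $K$. If $K/n\to x\in(0,1)$, the relative distance of such a code tends to $H_q^{-1}(1-x)$ in probability \cite{BF,Pierce}.

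\begin{theorem}\label{thm:good}
Let $\R$ be a local Frobenius ring with the two-generator property, and let $k/n\to\rho\in(0,1)$. For a random code $\cC$,
\[
\frac{d(\cC)}{n}\longrightarrow H_q^{-1}\bigl(1-\rho-\min(\rho,1-\rho)\,\beta\bigr)
\]
in distribution. Here $\beta=0$ if $\R$ is a chain ring. Otherwise $\Pr(\beta\le t)=t^{\delta(\R)}$ for $0\le t\le1$. The limit is positive almost surely.
\end{theorem}

\begin{proof}
We have $(K(\cC)-k)/m\to\beta$ in distribution. For chain rings this follows from \eqref{eq:chain}, and otherwise from Theorem \ref{thm:two}. So $K(\cC)/n\to\rho+\min(\rho,1-\rho)\beta$, which lies in $(0,1)$ almost surely. Now condition on $K(\cC)$.
\end{proof}

\begin{remark}
The entropy function here is that of the residue field, and the same is true for random free codes. For the Hamming metric and $s\ge2$, the $q^s$-ary entropy in the random coding statement of \cite[Section 4.1]{BHKW} should therefore be replaced by the $q$-ary one.
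\end{remark}

\subsection{Rings over Which Random Codes Are Bad}

\begin{theorem}\label{thm:bad}
Let $\R$ be a local Frobenius ring without the two-generator property, and let $0<\rho<1$. There is $c>0$ with the following properties.
\begin{enumerate}
\item For every large $n$ there are at least $cn$ integers $k$ with $\rho n\le k\le(1-c)n$ for which a random code has $d(\cC)=1$ with probability at least $1-q^{-cn}$.
\item Let $k=\lfloor\rho n\rfloor$. For all $n$ in a set of positive lower density, a random code has $\min(d(\cC),d(\cC^\perp))=1$ with probability at least $1-q^{-cn}$. If $\rho>1-1/s$, this holds for $d(\cC)$ itself.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the non-negative increments
\[
\Delta(k,h)=\log_q\frac{\Gamma(k,h)}{\Gamma(k,h-1)},\qquad
\Delta'(k,h)=\log_q\frac{\Gamma(k,h)}{\Gamma(k-1,h)}.
\]
If $\soc\R^n\subseteq\cC$, then $d(\cC)=1$. If $\cC\subseteq\fm\R^n$, then $\soc\R^n\subseteq\cC^\perp$. So Lemma \ref{lem:Gamma} gives
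\begin{equation}\label{eq:bad}
\Pr(d(\cC)>1)=O(q^{-\Delta(k,h)}),\qquad\Pr(d(\cC^\perp)>1)=O(q^{-\Delta'(k,h)}).
\end{equation}

We claim that both increments are at most $c_1n$ for a constant $c_1$. If $\cC\subseteq\R^n$ has dimension $k$, then $\cC\cap\R^{n-1}$ has length between $s(k-1)$ and $sk$. So it lies in a code of dimension $k$ in $\R^{n-1}$ if $h\ge1$, and it contains one of dimension $k-1$ if $k\ge1$. From either of these, $\cC$ is reached in at most $2s$ steps, each passing to a maximal submodule or to a minimal supermodule in $\R^n$. Each step offers at most $q^{sn}$ choices. Thus $N(n,k)$ exceeds $N(n-1,k)$ and $N(n-1,k-1)$ by a factor of at most $q^{O(n)}$. The claim follows from \eqref{eq:free} and Lemma \ref{lem:Gamma}.

(1) Let $h_0=\lfloor(1-\rho)n\rfloor$. We have $\Gamma(n,0)=1$, because a module $M'$ with $|M'|=|\R|^{K(M')}$ is free. By monotonicity and Proposition \ref{prop:three},
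\[
\sum_{h=1}^{h_0}\Delta(n-h,h)\ge\sum_{h=1}^{h_0}\log_q\frac{\Gamma(n-h,h)}{\Gamma(n-h+1,h-1)}=\log_q\Gamma(n-h_0,h_0)\ge c_2n^2
\]
for some $c_2>0$. So at least $c_2n/(2c_1)$ terms of the first sum are at least $c_2n/2$. At least half of these terms have $h\ge c_2n/(4c_1)$. Now apply \eqref{eq:bad}.

(2) As $n$ increases by one, exactly one of $k$ and $h$ does, and $\log_q\Gamma(k,h)$ increases by the corresponding increment. The increments for $n\le n_0$ add up to at least $c_3n_0^2$ when $n_0$ is large. So at least $c_3n_0/(2c_1)$ values $n\le n_0$ have an increment of at least $c_3n/2$, and \eqref{eq:bad} gives the first claim.

A module counted by $\gamma(k',h')$ embeds in $\fm\R^{k'+h'}$, which forces $k'\le(s-1)h'$. If $\rho>1-1/s$, it follows that $\Delta'(k,h)=0$ for large $n$. All the large increments are then of type $\Delta$.
\end{proof}

We say that random codes over $\R$ are \emph{asymptotically good at every rate} if, whenever $k/n\to\rho\in(0,1)$,
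\[
\lim_{\varepsilon\to0^+}\ \liminf_{n\to\infty}\ \Pr\bigl(d(\cC)\ge\varepsilon n\bigr)=1 .
\]
Theorems \ref{thm:good} and \ref{thm:bad} give the following characterization.

\begin{corollary}
Random codes over a finite commutative local Frobenius ring are asymptotically good at every rate if and only if every ideal of the ring is generated by two elements.
\end{corollary}

\section{Conclusion}\label{sec:concl}

For local Frobenius rings with the two-generator property we have found the asymptotic number of codes and the limiting distribution of their relative distance. For the other rings our results are less precise, and two questions remain. First, Theorem \ref{thm:main}(3) gives only the order of $\log\psi(n,k)$.

\begin{problem}
For the rings in Theorem \ref{thm:main}(3), decide whether $n^{-2}\log_q\psi(n,k)$ converges as $k/n\to\rho$, and find the limit. A first case is $\F_q[u,v]/(u^3,v^3)$.
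\end{problem}

Second, Theorem \ref{thm:bad} is proved by averaging, so it covers only a positive proportion of the parameters.

\begin{problem}
Let $\R$ be a local Frobenius ring without the two-generator property. Decide whether $\min(d(\cC),d(\cC^\perp))=1$ with probability tending to $1$ along every sequence with $k/n\to\rho\in(0,1)$.
\end{problem}

\begin{thebibliography}{99}

\bibitem{ASW} G.~E. Andrews, A.~Schilling, and S.~O. Warnaar. An $A_2$ Bailey lemma and Rogers--Ramanujan-type identities. \emph{J. Amer. Math. Soc.}, 12:677--702, 1999.

\bibitem{AB} L.~L. Avramov and R.-O. Buchweitz. Support varieties and cohomology over complete intersections. \emph{Invent. Math.}, 142:285--318, 2000.

\bibitem{BF} A.~Barg and G.~D. Forney. Random codes: minimum distances and error exponents. \emph{IEEE Trans. Inform. Theory}, 48:2568--2573, 2002.

\bibitem{Bass} H.~Bass. On the ubiquity of Gorenstein rings. \emph{Math. Z.}, 82:8--28, 1963.

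\bibitem{Butler} L.~M. Butler. \emph{Subgroup lattices and symmetric functions}. Mem. Amer. Math. Soc., no.~539, 1994.

\bibitem{BHKW} E.~Byrne, A.-L. Horlemann, K.~Khathuria, and V.~Weger. Density of free modules over finite chain rings. arXiv:2106.09403, 2021.

\bibitem{CL} H.~Cohen and H.~W. Lenstra, Jr. Heuristics on class groups of number fields. In \emph{Number Theory, Noordwijkerhout 1983}, Lecture Notes in Math. 1068, pages 33--62. Springer, 1984.

\bibitem{DO} J.~Dousse and R.~Osburn. A $q$-multisum identity arising from finite chain ring probabilities. arXiv:2111.11123, 2021.

\bibitem{EisMF} D.~Eisenbud. Homological algebra on a complete intersection, with an application to group representations. \emph{Trans. Amer. Math. Soc.}, 260:35--64, 1980.

\bibitem{Eis} D.~Eisenbud. \emph{Commutative Algebra with a View Toward Algebraic Geometry}. Springer, 1995.

\bibitem{Fulton} W.~Fulton. \emph{Intersection Theory}. Springer, second edition, 1998.

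\bibitem{HL} T.~Honold and I.~Landjev. Linear codes over finite chain rings. \emph{Electron. J. Combin.}, 7:R11, 2000.

\bibitem{HWW} A.-L. Horlemann, V.~Weger, and N.~Willenborg. On the density of codes over finite chain rings. arXiv:2212.09568, 2022.

\bibitem{Huang} Y.~Huang. Coh zeta functions for inert quadratic orders. arXiv:2507.21966, 2025.

\bibitem{HJ} Y.~Huang and R.~Jiang. Motivic Coh and Quot zeta functions of singular curves. arXiv:2312.12528, 2023.

\bibitem{Levy} P.~Levy. Varieties of modules for $\Z/2\Z\times\Z/2\Z$. arXiv:math/0609180, 2006.

\bibitem{Mac} I.~G. Macdonald. \emph{Symmetric Functions and Hall Polynomials}. Oxford University Press, second edition, 1995.

\bibitem{Pierce} J.~N. Pierce. Limit distribution of the minimum distance of random linear codes. \emph{IEEE Trans. Inform. Theory}, 13:595--599, 1967.

\bibitem{Wood} J.~A. Wood. Duality for modules over finite rings and applications to coding theory. \emph{Amer. J. Math.}, 121:555--575, 1999.

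\bibitem{YK} B.~Yildiz and S.~Karadeniz. Linear codes over $\F_2+u\F_2+v\F_2+uv\F_2$. \emph{Des. Codes Cryptogr.}, 54:61--81, 2010.

\end{thebibliography}

\end{document}
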